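# Dimension-Free Causal Database Repair for Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal repair changes training data so that it could have come from a fair causal model. When many conditional independences are enforced together, a few unrepresentative tuples can move the repaired distribution almost maximally far from the population. We give a randomized polynomial-time repair algorithm that avoids this, provided that the target DAG is known, its moral graph has bounded treewidth, and the attribute domains are bounded. From polynomially many samples of an arbitrary population, it returns a model on the DAG at squared Hellinger distance at most $C(\mathrm{opt}+\eta+\varepsilon)$ from the population. Here $\mathrm{opt}$ is the least possible value, $\eta$ is the fraction of adversarially replaced tuples, $\varepsilon$ is the requested accuracy, and $C$ is an absolute constant. Nothing is assumed about the conditional probabilities. In particular, such Bayesian networks can be learned from corrupted data with total variation error $O(\sqrt{\eta+\varepsilon})$, without the balance and minimum-probability assumptions of earlier algorithms.

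## 1 Introduction

Suppose that a lender records hundreds of attributes per applicant, including several successive decisions. An auditor specifies which attributes may influence which, and the lender must produce training data that obeys these rules. The records are only a sample of the applicants, and some of them are wrong. The repaired data should nevertheless resemble future applicants as closely as the rules allow.

Salimi, Rodriguez, Howe and Suciu [1] cast causal fairness as database repair. They enforce one saturated conditional independence (CI), and leave multiple CIs and non-representative training data to future work. These two difficulties reinforce each other.

**Example 1.1.** Require $k$ binary attributes to be mutually independent. Let a fraction $1-\tau$ of the population be uniform, and let the rest be the all-ones tuple. A repair of cost $\tau$ exists. *Independent coupling* (IC), the method of [1] that multiplies marginals, instead sets each attribute to 1 with probability $(1+\tau)/2$. For $k\gg\tau^{-2}$, the result has total variation distance nearly 1 from the population.

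Closeness to the training bag is not the right objective either. Take $\tau=0$ and $n<2^{k/2}$ tuples. A point mass on one tuple is then closer to the bag than the true distribution is.

We therefore measure a repair against the population, and ask for a guarantee that does not deteriorate with $k$. Work on optimal repairs for functional dependencies [2], repair cost as a measure of unfairness [3], and transport-based CI repair [4] has different objectives. Estimators based on robust tests [5, 6] have the guarantee we want, but they search an exponentially large set of models.

The closest efficient algorithms come from robust statistics. Table 1 lists their errors when a fraction $\eta$ of a large sample from the model is corrupted. For Bayesian networks, the algorithm of Cheng, Diakonikolas, Kane and Stewart [9], accelerated in [10], needs every parent configuration to have probability at least $\alpha$, with $\alpha$ larger than $\eta$. It also needs every conditional probability to lie in $[b,1-b]$. These assumptions exclude small subgroups and deterministic rules, both of which are common in fairness applications.

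| Work | Models | Restrictions on parameters | Total variation error |
|---|---|---|---|
| [7] | binary products | none | $O(\sqrt{\eta\log(1/\eta)})$ |
| [8] | binary products | none | $O(\eta\log(1/\eta))$ |
| [9] | binary, any known DAG | $\alpha$ and $b$ as above | $O(\eta\sqrt{\log(1/\eta)}/(\alpha b))$ |
| [11] | Ising models | high temperature | $O(\eta\log(1/\eta))$ |
| This paper | known DAG, bounded treewidth and domains | none | $O(\sqrt\eta)$ |

*Table 1: Polynomial-time robust learning.*

Our contributions are as follows.

- We give a repair algorithm whose Hellinger error is optimal up to an absolute constant and an additive sampling term (Theorem 3.2). To our knowledge, no polynomial-time algorithm with dimension-free error was known even for Markov chains with unrestricted transition probabilities.
- We show that the first two moments of an additive statistic certify the Hellinger distance between two Markov chains (Lemma 4.6).
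- We show that when an attempt to discount outliers fails, it reveals the direction in which some parameter should move (Lemmas 4.4 and 4.5).

Section 2 gives background, Section 3 states the results, and Section 4 describes the algorithm. Section 5 discusses its scope. The remaining proofs are in the Appendix.

## 2 Preliminaries

All domains are finite. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

| Symbol | Meaning |
|---|---|
| $R$ | the population |
| $B$, $n$ | the training bag and its size |
| $\hat R$, $\hat E$ | empirical probability and average over $B$ |
| $\hat E[g;A]$ | $\hat E[g\mathbf 1_A]$ |
| $G$, $\mathcal M(G)$ | a DAG and the distributions that factorize over it |

### 2.1 Background on Hellinger Distance

Let $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. The metric $H$ contracts under maps and satisfies $H^2/2\le \mathrm{TV}\le H$. For every event $A$ and function $g$,

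$$|\sqrt{P(A)}-\sqrt{Q(A)}|\le H(P,Q),\qquad |E_Pg-E_Qg|\le H(P,Q)\Big(\sqrt{E_Pg^2}+\sqrt{E_Qg^2}\Big).\tag{1}$$

For bits with means $p$ and $q$, put
$$h(p,q)=\frac12\left(\frac{(p-q)^2}{p+q}+\frac{(p-q)^2}{2-p-q}\right),$$
where $0/0=0$. Their squared Hellinger distance lies between $h$ and $2h$.

The next lemma is a form of the known Hellinger-process and subadditivity inequalities [12, 13].

**Lemma 2.1.** Let $P,Q$ be distributions on $\{0,1\}^d$, and let $p_i,q_i$ be their conditional means of $x_i$ given $x_{<i}$. Put $\ell(x)=\sum_i h(p_i,q_i)$. Then $H^2(P,Q)\le30E_P\ell$, and
$$E_P\min(1,\ell)\lesssim H^2(P,Q)\lesssim E_P\min(1,\ell).$$

### 2.2 Background on Causal DAGs and Fairness

A distribution belongs to $\mathcal M(G)$ if it has the form $\prod_X\Pr(X\mid\mathbf{Pa}(X))$. The *moral graph* of $G$ joins each attribute to its parents and joins any two parents of a common child.

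For an ordering $X_1,\dots,X_k$, not necessarily topological, the *frontier* $F_j$ consists of those $X_i$ with $i\le j$ that have a moral neighbor after position $j$. The *width* of the ordering is $\max_j|F_j|$. Under every distribution in $\mathcal M(G)$, the attributes after position $j$ depend on the first $j$ only through $F_j$ [14].

An outcome is *justifiably fair* [1] if intervening on the protected attribute does not change its distribution, whenever a superset of the admissible attributes is held fixed by intervention. It suffices that every directed path from the protected attribute to the outcome contain an admissible attribute [1, Theorem 3.5].

## 3 Defining and Guaranteeing Population Repair

**Definition 3.1.** A bag is an *$\eta$-corrupted sample* of $R$ if it is obtained by drawing $n$ independent tuples from $R$ and letting an adversary, who sees them, replace at most $\eta n$. The *optimal repair cost* is
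$$\mathrm{opt}_G(R)=\min_{P\in\mathcal M(G)}H^2(R,P).$$

**Theorem 3.2.** There are an absolute constant $C$ and a randomized algorithm with the following property. The input is a DAG $G$ on $k$ attributes with domains of size at most $r\ge2$, an ordering of width $p$, a number $\varepsilon\in(0,1)$, and an $\eta$-corrupted sample of an arbitrary $R$, of size
$$n\ge CN\varepsilon^{-1}\log^2(e/\varepsilon),\qquad N=2kr^{p+1}.$$
In time polynomial in $n$, the algorithm outputs the conditional probability tables of some $Q\in\mathcal M(G)$. With probability at least $0.9$,
$$H^2(R,Q)\le C\big(\mathrm{opt}_G(R)+\eta+\varepsilon\big).$$
The algorithm is told neither $\eta$ nor $\mathrm{opt}_G(R)$.

The term $\mathrm{opt}_G(R)$ is necessary by definition. The term $\eta$ is necessary up to a constant, because the adversary can usually make a bit of mean $\eta/10$ look constant.

**Corollary 3.3.** If the moral graph has bounded treewidth and $r$ is bounded, then time and sample size polynomial in $k$ and $1/\varepsilon$ suffice. Given an ordering of bounded width, as for a Markov chain, they are also polynomial in $r$.

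*Proof.* A graph of treewidth $w$ has a set of at most $w+1$ vertices whose removal leaves components of at most half its size. For fixed $w$, exhaustive search finds such a set. List it first, and then list each component recursively. Every frontier is contained in the separators on the recursion stack, so $p\le(w+1)\log_2(2k)$. Hence $N\le2kr(2k)^{(w+1)\log_2r}$. ∎

**Corollary 3.4.** The output of Theorem 3.2 has the following properties.

(a) It satisfies every CI implied by $G$ exactly. If every directed path from the protected attribute to an outcome contains an admissible attribute, then that outcome is justifiably fair in the causal model $(G,Q)$.

(b) If $R$ is within total variation distance $\tau$ of $\mathcal M(G)$, then $\mathrm{TV}(R,Q)\lesssim\sqrt{\tau+\eta+\varepsilon}$ with probability at least $0.9$.

Both parts follow from Section 2. The theorem also applies to the saturated CIs given by all the separators of a junction tree. These define $\mathcal M(G)$ for a DAG whose moral graph is the corresponding chordal graph [14].

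## 4 Repairing Training Data

### 4.1 From DAGs to Programs

A *program* on $\{0,1\}^d$ assigns a *context* $c_i=c_i(x_{<i})\in\mathcal C$ to every prefix. Different positions use disjoint sets of contexts. A vector $q\in[0,1]^{\mathcal C}$ defines the distribution $P_q$ under which $x_i=1$ with conditional probability $q_{c_i}$. The program is *Markovian* if $c_{i+1}$ is determined by $(c_i,x_i)$.

In the next two theorems $|\mathcal C|\le N$ and $\mathrm{opt}=\min_qH^2(R,P_q)$.

**Theorem 4.1.** Given a Markovian program and an $\eta$-corrupted sample of $R$ of size $n\ge CN\varepsilon^{-1}\log^2(e/\varepsilon)$, one can compute $q$ in time $\mathrm{poly}(n)$ such that $H^2(R,P_q)\lesssim\mathrm{opt}+\eta+\varepsilon$ with probability at least $0.95$.

**Theorem 4.2.** Consider any program with efficiently computable contexts. Suppose that we can sample from $R$ and evaluate $R(x_i=1\mid x_{<i})$. Then one can compute $q$ in time $\mathrm{poly}(N,1/\varepsilon)$ such that $H^2(R,P_q)\lesssim\mathrm{opt}+\varepsilon$ with probability at least $0.95$.

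*Proof of Theorem 3.2.* Encode each value by $\lceil\log_2r\rceil$ bits, and decode unused strings to a default value.

First read the attributes in the given ordering. The context of a bit of $X_{j+1}$ consists of $j$, the decoded values of $F_j$, and the earlier bits of $X_{j+1}$. This program is Markovian, because $F_{j+1}\subseteq F_j\cup\{X_{j+1}\}$. It has at most $N$ contexts and represents every member of $\mathcal M(G)$. Theorem 4.1 gives $\tilde Q$ with $H^2(R,\tilde Q)\lesssim\mathrm{opt}_G(R)+\eta+\varepsilon$.

Next read the attributes in topological order, using the decoded parent values in place of the frontier. An attribute and its parents form a moral clique, so there are at most $p$ parents and at most $N$ contexts. Dynamic programming gives the $\tilde Q$-probability of any partial assignment. We can therefore apply Theorem 4.2 to $\tilde Q$ and this second program. The decoded output belongs to $\mathcal M(G)$, and the triangle inequality gives the bound. ∎

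The main work is Theorem 4.1. Spectral filters [7, 9] discard tuples that deviate from the current estimate, and their analysis shows that many of those tuples are corrupt. With rare contexts, the adversary can outnumber a small legitimate group and make that group look deviant. The same corrupt tuples can do this to many groups at different positions. We therefore never discard a tuple permanently. We recompute all the weights at every step and use them to move one parameter.

### 4.2 Reweighting the Bag

Fix a scale $\varepsilon$, a large absolute constant $K$, and $\delta=\varepsilon/N$. For the current vector $q$, the *score* $s=s(x)\in\mathbb R^{\mathcal C}$ of a tuple has entries $s_{c_i}=x_i-q_{c_i}$ and is zero elsewhere. For weights $\lambda\in[0,1]^B$ and a positive semidefinite matrix $W$, define
$$\pi(\lambda)_c=\hat E\lambda|s_c|+\delta,\qquad \Lambda(\lambda,W)=\hat E\big[1-\lambda+\lambda^2s^\top Ws\big]-K\sum_c\pi(\lambda)_cW_{cc}.$$
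The function $\Lambda$ is convex in $\lambda$ and affine in $W$. Write $\|v\|_\pi^2=\sum_c\pi_cv_c^2$.

> **Algorithm 1: Reweight.** Compute a saddle point $(\lambda,W)$ of $\Lambda$ on $[0,1]^B\times\{W\succeq0:\operatorname{tr}W\le4N\}$, with duality gap at most $K\varepsilon$.
>
> **Case I:** $\Lambda(\lambda,W)\le3K\varepsilon$. Return $\lambda$, $\pi=\pi(\lambda)$ and $m=4K\varepsilon$.
>
> **Case II:** otherwise. Put $\lambda^0=(1+s^\top Ws)^{-1/2}$ and $\pi=\pi(\lambda^0)$. Find $U\succeq0$ that maximizes
> $$F(U)=\hat E\log\big(1+s^\top(W+U)s\big)-K\sum_c\pi_cU_{cc}$$
> to within $\delta^2/(2N^2)$. Return $\lambda=(1+s^\top(W+U)s)^{-1/2}$, $\pi$ and $m=\hat E(1-\lambda^2)$.

**Lemma 4.3.** Algorithm 1 runs in polynomial time. Its output satisfies, for all $c$ and $v$,
$$m\ge K\varepsilon,\quad \hat E(1-\lambda)\le m,\quad \hat E\lambda|s_c|\le\pi_c,\quad \hat E\lambda^2\langle v,s\rangle^2\le2K\|v\|_\pi^2.\tag{2}$$
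In Case II, also $\sum_c\pi_c(W+U)_{cc}\le6m/K$.

### 4.3 Repair via a Random Walk

Let $J=\lceil30N/\varepsilon\rceil$ and $\Gamma=\{0,1/J,\dots,1\}$. A function is *additive* if it has the form $\sum_if(c_i,x_i)$. A *threshold event* is a set $\{f>t\}$ with $f$ additive.

We analyze a scale $\varepsilon\le1/(8K)$ at which the following two conditions hold. The Appendix shows how to reach such a scale.

- **(A1)** Some $\theta\in\Gamma^{\mathcal C}$ satisfies $H^2(R,P)\le4\varepsilon$, where $P=P_\theta$.
- **(A2)** Every threshold event $A$ satisfies $|\hat R(A)-R(A)|\le\sqrt{\varepsilon R(A)/\log(e/\varepsilon)}+2\varepsilon$.

For the output of Algorithm 1, put
$$\mu=\hat E\lambda s,\qquad\sigma^2=\sum_c\mu_c^2/\pi_c.$$
The sign of $\mu_c$ suggests a direction in which to move $q_c$. The first lemma bounds the total weight of the wrong suggestions.

**Lemma 4.4.** There is an absolute constant $C_1$, independent of $K$, such that
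$$\sum_{c:\ \mu_c(\theta_c-q_c)\le0}\mu_c^2/\pi_c\le C_1m.$$

**Lemma 4.5.** If $K$ is a sufficiently large absolute constant, then $\sigma^2>5C_1m$ in Case II.

Lemma 4.5 holds because a wrong parameter biases all legitimate tuples that use it in the same direction. Deviations caused by such errors therefore add up in the mean score.

> **Algorithm 2: Repair.** Start at any $q\in\Gamma^{\mathcal C}$ and repeat:
>
> 1. Run Algorithm 1.
> 2. If Case I occurs and $\sigma^2\le5C_1m$, halt. Return $\hat q$, where $\hat q_c$ is the $\lambda$-weighted frequency of the bit 1 in context $c$. For a context of zero weight, set $\hat q_c=q_c$.
> 3. Otherwise choose $c$ with probability $\mu_c^2/(\pi_c\sigma^2)$, and add $\operatorname{sign}(\mu_c)/J$ to $q_c$.

Each move approaches $\theta$ with probability at least $4/5$, so the walk halts quickly. This is the style of analysis in Papadimitriou's algorithm for 2-SAT [15]. The output is IC applied to a bag from which an $O(\varepsilon)$ fraction of the weight has been removed.

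It remains to show that this output is accurate. Only here do we need the program to be Markovian.

**Lemma 4.6.** Let $P$ and $Q=P_{\hat q}$ be any two distributions of a Markovian program. There is $v\in[-3,3]^{\mathcal C}$ such that $f(x)=\sum_iv_{c_i}(x_i-\hat q_{c_i})$ and $\gamma=E_Pf$ satisfy
$$H^2(P,Q)\lesssim\gamma,\qquad E_Pf^2+E_Qf^2\lesssim\gamma.$$

This lemma is inspired by the theorem of Benjamini, Pemantle and Peres [16] that a second-moment bound determines the hitting probabilities of a Markov chain up to a constant.

**Lemma 4.7.** Suppose the program is Markovian, and (A1) and (A2) hold at scale $\varepsilon$. If Algorithm 2 halts when run at any scale $\varepsilon'\le\varepsilon$, then $H^2(R,P_{\hat q})\lesssim\varepsilon$.

## 5 Discussion

**Generalizability to Unseen Test Data.** Theorem 3.2 compares the repair with the population. By (1), every classifier simultaneously satisfies
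$$\sqrt{\mathrm{err}_R}\le\sqrt{\mathrm{err}_Q}+\sqrt{C(\mathrm{opt}_G(R)+\eta+\varepsilon)}.$$
If selection bias makes the training distribution $R'$ differ from $R$, the triangle inequality adds only $O(H^2(R,R'))$ to the theorem's bound. The outcome mechanisms of $Q$ are exactly fair under the path condition of Corollary 3.4. A separately trained classifier must still learn them accurately, as in [1].

**Scalability.** Each step solves at most two convex problems, and each scale takes $O(N^2/\varepsilon)$ steps. We have not optimized the constants or implemented the method. The repair is returned as probability tables, from which training tuples can be sampled.

## 6 Conclusions and Future Work

For a known causal DAG with bounded moral treewidth and bounded domains, we can repair a population from corrupted samples in polynomial time. The Hellinger error is optimal up to an absolute constant and the requested accuracy.

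Three questions remain open. The first is whether samples suffice for polynomial-time repair on every DAG of bounded in-degree; Theorem 4.2 covers all DAGs, but it requires conditional probabilities. The second is whether the total variation error can be reduced to nearly $O(\eta)$. The third is whether the graph can also be learned.

## A Appendix

### A.1 Additional Background

**Relative deviations.** We use the Vapnik–Chervonenkis inequality in the following form [17, Theorem 5.1]. Consider a class of VC dimension at most $D$, and the empirical distribution $R_n$ of $n\ge D$ independent samples. With probability at least $0.99$, every event $A$ in the class satisfies
$$|R_n(A)-R(A)|\le\sqrt{aR(A)}+a,\qquad\text{where }a=O\big((D/n)\log(en/D)\big).\tag{3}$$

**Proof of Lemma 2.1.** Let $P_i,Q_i$ be the conditional laws of $x_i$, and let $H_i=H(P_i,Q_i)$.

*The untruncated bound.* Put $a=E_P\sum_iH_i^2$. Under $P$, the variable $y_i=\sqrt{Q_i(x_i)/P_i(x_i)}-1$ has conditional mean $-H_i^2/2$ and conditional second moment at most $H_i^2$. So the event $A$ that some $y_i<-1/2$ has probability at most $4a$.

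Put $T=\sum_i(y_i-y_i^2)$ and $M=\sum_i(y_i+H_i^2/2)$. Then $T\le M$, $E_PT\ge-3a/2$ and $E_PM^2\le a$. Outside $A$ we have $\prod_i(1+y_i)\ge e^T\ge1+T$. Therefore
$$1-\tfrac12H^2(P,Q)=E_P\prod_i(1+y_i)\ge1+E_PT-E_P[1+M;A]\ge1-\tfrac32a-4a-2a.$$
This gives $H^2(P,Q)\le15a\le30E_P\ell$.

*The truncated upper bound.* Let $Q'$ follow $Q$ until the next term would take the partial sum of $\ell$ above 1, and follow $P$ from then on. The untruncated bound gives $H^2(P,Q')\le30E_P\min(1,\ell)$. The distributions $Q$ and $Q'$ agree outside $\{\ell>1\}$. Hence, by (1),
$$H^2(Q,Q')\le2Q'(\ell>1)\lesssim E_P\min(1,\ell).$$
Now apply the triangle inequality.

*The lower bound.* Put $\rho_i=1-H_i^2/2$. Let $\nu$ have conditional laws $\sqrt{P_iQ_i}/\rho_i$, chosen arbitrarily when $\rho_i=0$. Then $\sqrt{PQ}=\nu\prod_i\rho_i$, so $g=1-\prod_i\rho_i$ satisfies $E_\nu g=H^2(P,Q)/2$. Since $P\le(\sqrt P-\sqrt Q)^2+2\nu$, we get $E_Pg\le2H^2(P,Q)$. Finally, $g\ge1-e^{-\ell/2}\ge\min(1,\ell)/3$. ∎

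### A.2 Proofs and Supplementary Propositions

Through the proof of Lemma 4.5, all implied constants are independent of $K\ge1$.

**Proof of Lemma 4.3.** In Case I, $\Lambda(\lambda,W')\le4K\varepsilon$ for every allowed $W'$. Taking $W'=0$ gives $\hat E(1-\lambda)\le m$. Taking $W'=4Nvv^\top$ for a Euclidean unit vector $v$ gives
$$\hat E\lambda^2\langle v,s\rangle^2-K\|v\|_\pi^2\le K\delta\le K\|v\|_\pi^2.$$
This proves (2).

In Case II, put $m_0=\hat E(1-(\lambda^0)^2)=\hat E(\lambda^0)^2s^\top Ws$. The bound on the duality gap gives
$$2K\varepsilon\le\Lambda(\lambda^0,W)\le2m_0-K\sum_c\pi_cW_{cc}.$$
Since $\lambda\le\lambda^0$, we have $m\ge m_0\ge K\varepsilon$. The first three parts of (2) follow, and also $\sum_c\pi_cW_{cc}\le2m/K$.

Let $\zeta=\delta^2/(2N^2)$. For a unit vector $v$ we have $\langle v,s\rangle^2\le N$. So for $t>0$,
$$\zeta\ge F(U+tvv^\top)-F(U)\ge t\big(\hat E\lambda^2\langle v,s\rangle^2-K\|v\|_\pi^2\big)-t^2N^2/2.$$
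Taking $t=\delta/N^2$ bounds the expression in parentheses by $\delta$, which completes (2).

Next, $F(U/2)\le F(U)+\zeta$ and $\log(1+y)\le y$ give
$$\tfrac K2\sum_c\pi_cU_{cc}\le\hat E\lambda^2s^\top Us+\zeta\le2m.$$
Adding the bound for $W$ gives $6m/K$.

The same comparison shows that an exact maximizer of $F$ has trace at most $2/\delta$. Both optimization problems thus have polynomially bounded diameters and gradients, and require only inverse-polynomial accuracy. Projected gradient methods solve them in polynomial time. ∎

**Proposition A.1.** Assume (A1) and (A2).

(a) For a threshold event $A$, each of $P(A),R(A),\hat R(A)$ is at most a constant times any other, plus $O(\varepsilon)$.

(b) Let $g$ be a nondecreasing function of an additive function, and let $a>0$ satisfy $E_Pg^2\le a$. There is a set $\mathcal G$ with
$$\hat R(\mathcal G^c)\lesssim\varepsilon,\qquad\hat E[g^2;\mathcal G]\lesssim a,\qquad|\hat E[g;\mathcal G]-E_Pg|\lesssim\sqrt{\varepsilon a}.$$

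*Proof.* Part (a) follows from (A2) and (1).

For (b), put $T=\sqrt{a/\varepsilon}$ and $\mathcal G=\{|g|\le T\}$. Let $\bar g$ be $g$ clipped to $[-T,T]$. Both tails of $g$ are threshold events. Part (a) and Chebyshev's inequality give $\hat R(\mathcal G^c)\lesssim\varepsilon$. Integrating the tails gives
$$\hat E\bar g^2+E_R\bar g^2\lesssim a+\varepsilon T^2\lesssim a.$$

Split the next integral at $\sqrt a$ and apply Cauchy–Schwarz:
$$\int_0^T\!\sqrt{R(|g|>t)}\,dt\le\sqrt a+\Big(\int_{\sqrt a}^T\frac{dt}t\int_0^TtR(|g|>t)\,dt\Big)^{1/2}\lesssim\sqrt{a\log(e/\varepsilon)}.$$
Integrating (A2) now gives $|\hat E\bar g-E_R\bar g|\lesssim\sqrt{\varepsilon a}$. By (1), also $|E_R\bar g-E_P\bar g|\lesssim\sqrt{\varepsilon a}$. Finally, $|E_P\bar g-E_Pg|\le a/T$ and $|\hat E\bar g-\hat E[g;\mathcal G]|\lesssim T\varepsilon$, and both bounds equal $\sqrt{\varepsilon a}$. ∎

We now split scores into drift and noise. Define
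$$b_c=\frac{\theta_c-q_c}{\theta_c(1-q_c)+q_c(1-\theta_c)},\qquad D_v=\sum_cv_cb_c|s_c|,\qquad Z_v=\langle v,s\rangle-D_v,$$
with $b_c=0$ when the denominator vanishes. The number $b_c$ has the sign of $\theta_c-q_c$.

**Proposition A.2.** Assume (A1), (A2) and (2), and let $\|v\|_\pi^2\le m$. There is a set $\mathcal G_v$ with $\hat R(\mathcal G_v^c)\lesssim\varepsilon$ such that
$$|\hat E[\lambda Z_v;\mathcal G_v]|\lesssim m,\qquad\hat E[\omega\lambda|Z_v|;\mathcal G_v]\lesssim m\tag{4}$$
for every $\omega\in[0,1]^B$ with $\hat E\omega^2\le m$. Moreover, every set $A$ with $\hat R(A)\lesssim\varepsilon$ satisfies
$$\hat E[\lambda|\langle v,s\rangle|;A]\lesssim m.\tag{5}$$

*Proof.* By Cauchy–Schwarz and (2), the left side of (5) is $O(\sqrt{\varepsilon Km})$. This is $O(m)$ because $m\ge K\varepsilon$.

For (4), put $V=\sum_cv_c^2|s_c|$. Since $\min(1,V)\le\lambda V+1-\lambda$, we have $\hat E\min(1,V)\le2m$. Integrating Proposition A.1(a) gives $E_P\min(1,V)\lesssim m$.

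Fix a context $c$. Take independent bits $x,x'$ with means $\theta_c,q_c$, and put $\xi=x-x'$. Conditional on $\xi\ne0$, the variable $\xi$ is a random sign of mean $b_c$. For every real $t$, Hoeffding's lemma therefore gives
$$E\exp\big(t(\xi-b_c|\xi|)-t^2|\xi|\big)\le1.$$
We have $E[\xi\mid x]=x-q_c$ and $E[|\xi|\mid x]=|x-q_c|$. By Jensen's inequality, the same bound holds with $x-q_c$ in place of $\xi$. Applying it conditionally at each position yields
$$E_Pe^{\pm Z_v-V}\le1.$$

Define $Y_\pm=2(e^{(\pm Z_v-V)/2}-1)$. Then $\pm Z_v\le V+Y_\pm$ and $E_PY_\pm\le0$. Expanding the squares and using $e^z+e^{-z}\ge2$ gives
$$E_P(Y_+^2+Y_-^2)\le16(1-E_Pe^{-V/2})\lesssim m.$$
Each $Y_\pm$ is a nondecreasing function of an additive function. Proposition A.1(b) gives sets $\mathcal G_\pm$, each omitting mass $O(\varepsilon)$, such that $\hat E[Y_\pm;\mathcal G_\pm]\lesssim m$ and $\hat E[Y_\pm^2;\mathcal G_\pm]\lesssim m$.

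Let $\mathcal G_v=\mathcal G_+\cap\mathcal G_-$. Since $\hat E(1-\lambda\mathbf 1_{\mathcal G_v})^2\lesssim m$, Cauchy–Schwarz gives $\hat E[\lambda Y_\pm;\mathcal G_v]\lesssim m$. Together with $\hat E\lambda V\le m$, this proves the first part of (4). The second part follows from $|Z_v|\le V+|Y_+|+|Y_-|$ and Cauchy–Schwarz. ∎

**Proof of Lemma 4.4.** Call the sum $\sigma_-^2$, and assume it is positive. Put $v_c=\sqrt m\,\mu_c/(\sigma_-\pi_c)$ on the contexts in the sum, and $v_c=0$ elsewhere. Then $\|v\|_\pi^2=m$, and $D_v\le0$ on every tuple. By (4) and (5),
$$\sqrt m\,\sigma_-=\hat E\lambda\langle v,s\rangle\le\hat E[\lambda Z_v;\mathcal G_v]+\hat E[\lambda|\langle v,s\rangle|;\mathcal G_v^c]\lesssim m.\qquad∎$$

**Proof of Lemma 4.5.** Put $\omega=\lambda\sqrt{s^\top(W+U)s}=\sqrt{1-\lambda^2}$, so that $\hat E\omega^2=m$. For a centered Gaussian vector $v$ with covariance $W+U$, Lemma 4.3 gives
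$$E_v\hat E\,\omega\lambda|\langle v,s\rangle|\ge m/2,\qquad E_v\|v\|_\pi\le\sqrt{6m/K}.$$
By averaging and rescaling, there is a fixed $v$ with
$$\|v\|_\pi^2=m,\qquad\hat E\,\omega\lambda|\langle v,s\rangle|\ge m\sqrt K/5.$$

Put $v'_c=|v_c|\operatorname{sign}(b_c)$. Then $\|v'\|_\pi^2\le m$, and $D_{v'}\ge|D_v|$ on every tuple. Applying (4) and (5) to $v$ gives
$$\hat E[\lambda D_{v'};\mathcal G_{v'}]\ge\hat E[\omega\lambda|D_v|;\mathcal G_v\cap\mathcal G_{v'}]\ge\big(\sqrt K/5-O(1)\big)m.$$
Applying them to $v'$ then gives
$$\sqrt m\,\sigma\ge\langle v',\mu\rangle\ge\big(\sqrt K/5-O(1)\big)m.$$
Neither the implied constant nor $C_1$ depends on $K$, so a large enough $K$ proves the lemma. ∎

From now on $K$ is fixed, and implied constants may depend on it.

**Proof of Lemma 4.6.** Let $P_c,Q_c$ be the laws of the bit read in context $c$, and let $h_c$ be the value of $h$ at their means. Put
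$$g_c(x)=\frac{P_c(x)-Q_c(x)}{P_c(x)+Q_c(x)}\in[-1,1].$$
Its means under $P_c$ and $Q_c$ are $h_c$ and $-h_c$. Both of its second moments are at most $2h_c$.

Write $cx$ for the context reached from $c$ on bit $x$. Define potentials backwards, starting from zero after the last bit:
$$\phi_P(c)=u_ch_c+E_{x\sim P_c}\phi_P(cx),\qquad\phi_Q(c)=u_ch_c+E_{x\sim Q_c}\phi_Q(cx).$$
Here $u_c$ is the largest number in $[0,1]$ that keeps both potentials at most 1. If $u_c<1$, then at least one of them equals 1.

Let $a_P,a_Q$ be the potentials of the initial context, and put
$$f_0=\sum_iu_{c_i}g_{c_i}(x_i),\qquad f=f_0+a_Q.$$
Then $E_Pf_0=a_P$ and $E_Qf_0=-a_Q$. Thus $\gamma=a_P+a_Q$.

*The form of $f$.* The function $u_cg_c(x)-\phi_Q(cx)+\phi_Q(c)$ of the bit $x$ has $Q_c$-mean zero, and its two values differ by at most 3. It therefore equals $v_c(x-\hat q_c)$ for some $|v_c|\le3$. Along any string, these terms telescope to $f$.

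*Second moments.* Put $t_i=u_{c_i}h_{c_i}$. The conditional $P$-mean of $\sum_{j\ge i}t_j$ given $x_{<i}$ is $\phi_P(c_i)\le1$. Hence
$$E_P\Big(\sum_it_i\Big)^2\le2E_P\sum_it_i\phi_P(c_i)\le2a_P.$$
The remainder $f_0-\sum_it_i$ is a sum of martingale differences with variance at most $2a_P$. So $E_Pf_0^2\le8a_P$. Symmetrically, $E_Qf_0^2\le8a_Q$. Since $a_Q^2\le a_Q$, the bounds for $f$ follow.

*Distance.* Let $Q'$ follow $Q$ until it reaches a context with $u_c<1$, and follow $P$ from then on. Lemma 2.1 gives $H^2(P,Q')\le30a_P$.

Let $A_P$ be the event that such a context is reached and the first one has $\phi_P=1$. Define $A_Q$ similarly. From that context, the expected remaining sum of the $t_i$ under the corresponding distribution is 1. Therefore
$$P(A_P)\le a_P,\qquad Q'(A_Q)=Q(A_Q)\le a_Q.$$
By (1), $Q'(A_P)\lesssim a_P$. The distributions $Q$ and $Q'$ agree outside $A_P\cup A_Q$, so $H^2(Q,Q')\lesssim\gamma$. The triangle inequality finishes the proof. ∎

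**Proof of Lemma 4.7.** At termination, $\hat E(1-\lambda)\le4K\varepsilon\le1/2$, $\sigma^2\lesssim\varepsilon$ and $N\delta\le\varepsilon$.

Let $Q=P_{\hat q}$ and $n_c=\hat E[\lambda;\ c\text{ is visited}]$. Then $\mu_c=n_c(\hat q_c-q_c)$. Because the program is Markovian, induction on the position shows that $Q$ visits $c$ with probability $n_c/\hat E\lambda\ge n_c$.

Take $v,f,\gamma$ from Lemma 4.6, and assume $\gamma>0$, since otherwise $Q=P$. The definition of $\hat q$ gives
$$\hat E\lambda f=0,\qquad\hat E\lambda|f-\langle v,s\rangle|\le\sum_c|v_c\mu_c|\le\sigma\|v\|_\pi.\tag{6}$$
Also $\pi_c\le2n_c\hat q_c(1-\hat q_c)+|\mu_c|+\delta$. The terms of $f$ are orthogonal under $Q$, so
$$\|v\|_\pi^2\le2E_Qf^2+3\sigma\|v\|_\pi+9\varepsilon.$$
It follows that $\|v\|_\pi^2\lesssim\gamma+\varepsilon$.

Apply Proposition A.1(b) to $f$, obtaining a set $\mathcal G$. Since $\hat E(1-\lambda)^2\lesssim\varepsilon$, Cauchy–Schwarz gives
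$$\hat E[\lambda f;\mathcal G]\ge\gamma-O(\sqrt{\varepsilon\gamma}).$$
On the complement, (6), the last part of (2) and Cauchy–Schwarz give
$$|\hat E[\lambda f;\mathcal G^c]|\lesssim\sqrt\varepsilon\,\|v\|_\pi\lesssim\sqrt{\varepsilon(\gamma+\varepsilon)}.$$
The two averages sum to zero. Hence $\gamma\lesssim\sqrt{\varepsilon(\gamma+\varepsilon)}$, and so $\gamma\lesssim\varepsilon$. Lemma 4.6 and (A1) now give $H^2(R,Q)\lesssim\varepsilon$. ∎

**Proof of Theorem 4.1.** Run Algorithm 2 at the scales $\varepsilon,2\varepsilon,4\varepsilon,\dots$ that are at most $1/(8K)$. Abandon a run after $100NJ$ moves, or if its next move is undefined. Return the output of the first run that halts, or an arbitrary vector if none does.

If $\mathrm{opt}+\eta+\varepsilon>1/(16K)$, every output satisfies the theorem. Otherwise let $\varepsilon^*$ be the first scale that is at least $\mathrm{opt}+\eta+\varepsilon$. We check (A1) and (A2) at this scale.

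Since $h(p,q)\le|p-q|$, Lemma 2.1 shows that rounding an optimal vector to the grid moves its distribution by squared Hellinger distance at most $30d/J\le\varepsilon^*$. This gives (A1).

Threshold events are halfspaces in the at most $2N$ indicators of context–bit pairs. They have VC dimension at most $2N+1$. By the sample size assumption, (3) holds with $a\le\varepsilon/\log(e/\varepsilon)$. Corruption changes each empirical probability by at most $\eta$. So (A2) holds at scale $\varepsilon^*$ with probability at least $0.99$.

Condition on such a sample. The lemmas then apply to every $q$ that the walk visits. The walk stays in $\Gamma^{\mathcal C}$, because $\mu_c\ge0$ when $q_c=0$ and $\mu_c\le0$ when $q_c=1$.

Each move changes the nonnegative integer $J\|q-\theta\|_1\le NJ$ by exactly one. By Lemmas 4.4 and 4.5, it decreases with conditional probability at least $4/5$. This probability remains at least $3/4$ when the square roots and sampling probabilities are computed to polynomially many bits. By optional stopping, the expected number of moves is at most $2NJ$. The run at scale $\varepsilon^*$ therefore halts within its budget with probability at least $0.98$.

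Thus, with probability at least $0.95$, some run at a scale at most $\varepsilon^*$ halts. Lemma 4.7 gives the error bound, and Lemma 4.3 gives the running time. ∎

**Proof of Theorem 4.2.** Put $p_i=R(x_i=1\mid x_{<i})$, and define
$$\ell_q=\sum_ih(p_i,q_{c_i}),\qquad L(q)=E_R\min(1,\ell_q).$$
Round an optimal vector to $\theta\in\Gamma^{\mathcal C}$. Lemma 2.1 gives $L(\theta)\lesssim\mathrm{opt}+\varepsilon$.

Draw $O(N\varepsilon^{-2}\log(J+1))$ samples, and let $\hat L$ be the empirical version of $L$. By Hoeffding's inequality and a union bound, $|\hat L-L|\le\varepsilon$ on the whole grid with probability at least $0.99$.

Start anywhere on the grid, and stop if $\hat L(q)=0$. Otherwise choose a sampled tuple and a position $i$ with probability proportional to
$$h(p_i,q_{c_i})/\max(1,\ell_q),$$
and move $q_{c_i}$ one grid step in the direction of $p_i$. Summed over positions and averaged over tuples, these weights equal $\hat L(q)$.

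If a move takes $q$ away from $\theta$, then $q_{c_i}$ lies weakly between $p_i$ and $\theta_{c_i}$. The function $h(p_i,\cdot)$ is convex and vanishes at $p_i$, so $h(p_i,q_{c_i})\le h(p_i,\theta_{c_i})$. For each tuple, such moves therefore have total weight at most $\min(1,\ell_\theta)$.

Hence, as long as $\hat L(q)>4\hat L(\theta)$, each move approaches $\theta$ with probability at least $3/4$. As in the previous proof, within $100NJ$ moves the walk visits a point with $\hat L(q)\le4\hat L(\theta)$, with probability at least $0.98$. Return the visited point of least $\hat L$. By Lemma 2.1,
$$H^2(R,P_q)\lesssim L(q)\le4L(\theta)+5\varepsilon\lesssim\mathrm{opt}+\varepsilon.\qquad∎$$
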